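# The Projection Complexity of Smoothed Zeroth-order Methods for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an algorithm must access a convex set $\mathcal X\subseteq\mathbb R^n$ to find an $\epsilon$-stationary point of $f_\eta$, the average of an $L_0$-Lipschitz function $f$ over balls of radius $\eta$. Marrinan, Shanbhag, and Yousefian gave upper bounds for two stationarity criteria. We determine both complexities up to absolute constants, provided that $n$ and $L_0/\epsilon$ exceed a constant times the squared logarithm of the bound.

(I) For the projected residual with stepsize at most $\eta/(\sqrt nL_0)$, the number of projections required is $\Theta(\sqrt n\,(L_0\Delta\eta^{-1}+L_0^2)\,\epsilon^{-2})$, where $\Delta$ is the initial gap of $f$. Their bound for the gradient scheme is therefore optimal in every parameter, including the term that remains when the initial point minimizes $f$.

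(II) For the Moreau-smoothed formulation behind their quasi-Newton scheme, with initial gap $\Delta$ and $\sqrt nL_0\ge1$, the number is $\Theta(\Delta\eta^{-1}\epsilon^{-2})$. A zeroth-order scheme attains it, which improves their bound of $\mathcal O(n^2L_0^4\eta^{-4}\epsilon^{-2})$.

Both lower bounds hold for randomized algorithms that know $f$ exactly and may minimize an arbitrary convex function over $\mathcal X$ in each call.

## 1. Introduction

This paper concerns the constrained problem

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\boldsymbol\xi)],\tag{1.1}$$

where $f$ is $L_0$-Lipschitz but need not be smooth or convex, and $\mathcal X\subseteq\mathbb R^n$ is closed and convex. A zeroth-order method for (1.1) uses two resources: sampled function values and projections onto $\mathcal X$. Marrinan, Shanbhag, and Yousefian [10] count these separately. They replace $f$ by its spherical smoothing $f_\eta$ and analyze a projected gradient scheme, VRG-ZO, and a quasi-Newton scheme, VRSQN-ZO. We ask how far their projection counts can be reduced. Table 1 summarizes the answer.

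**Table 1.** Projection complexity. The bounds of [10] treat the initial gap as a constant.

| Work | Criterion | Calls | Comments |
|---|---|---|---|
| VRG-ZO [10] | projected residual of $f_\eta$ | $\mathcal O(\sqrt n(L_0\eta^{-1}+L_0^2)\epsilon^{-2})$ | upper bound |
| VRSQN-ZO [10] | Moreau-smoothed gradient | $\mathcal O(n^2L_0^4\eta^{-4}\epsilon^{-2})$ | upper bound |
| Buzaglo, Kornowski [1] | Goldstein residual | $\tilde{\mathcal O}(L_0^2\Delta\eta^{-1}\epsilon^{-3})$ | upper bound |
| Hamaguchi, Marumo, Takeda [5] | stationarity of a smooth objective | $\Theta(\epsilon^{-2})$ | deterministic, Euclidean projections, dimension of order $\epsilon^{-2}$ |
| **Theorem 4.2** | projected residual of $f_\eta$ | $\Theta(\sqrt n(L_0\Delta\eta^{-1}+L_0^2)\epsilon^{-2})$ | randomized, any convex subproblem, under (4.1) |
| **Theorem 5.2** | Moreau-smoothed gradient | $\Theta(\Delta\eta^{-1}\epsilon^{-2})$ | randomized, any convex subproblem, under (5.1) |

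*(a) Zeroth-order and smoothing methods.* Unconstrained rates for Goldstein stationarity were obtained in [8] and improved in [3, 7]. Lower bounds on the number of function values appear in [14, 15]. Constraints are treated in [1, 9, 10]. Buzaglo and Kornowski [1, Remark 6.3] obtain a dimension-free projection count for the Goldstein residual and raise the question of optimal projection counts. Kornowski and Shamir [6] show that efficient black-box smoothing incurs a dimension-dependent smoothness constant, and that gradient descent on $f_\eta$ is slowed accordingly. Their results do not bound the number of projections used by a general method.

*(b) Projection complexity.* The closest work is that of Hamaguchi, Marumo, and Takeda [5]. They prove that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections for a known concave quadratic objective, by hiding the zero-chain of Carmon et al. [2] in the boundary of the feasible set. We borrow this idea of a known concave objective and a hidden boundary. The one-projection method of [4] uses values and gradients of a constraint function, so it has additional access to $\mathcal X$.

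*(c) Lower bounds in low dimension.* For unconstrained smooth problems with a value and gradient oracle, gradient descent is optimal in dimension seven [16], and up to logarithms in dimension six [12]. Zhou, Liu, and Suzuki [16] use a recursive random construction and bound the expected number of skipped stages. Our probabilistic argument has the same form, although the instance and the oracle are different.

*Motivation.* The factor $\sqrt n$ in [10] comes from the smoothness constant $\sqrt nL_0/\eta$ of $f_\eta$. Lower bounds for general smooth functions do not show that this factor is needed, because smoothed functions are special. For $v$ uniform on the unit sphere and almost every $x$, we have $\nabla^2f_\eta(x)=\frac n\eta\mathbb E[\nabla f(x+\eta v)v^\top]$. Bessel's inequality then bounds even the *Frobenius* norm of the Hessian by $\sqrt nL_0/\eta$. So only a bounded number of directions can have curvature of the largest order. An objective with equal curvature in almost all directions, such as that of [5], can have curvature only $\mathcal O(L_0/\eta)$, and the factor $\sqrt n$ is lost.

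A tight example must therefore reuse a few strongly curved directions for a constant fraction of all its steps, while keeping the gradient bounded. We build a chain that operates like a binary counter. Its $r$th digit occupies $\mathcal O(r)$ coordinates and changes about once every $2^r$ steps.

> **Goal.** *Determine, up to absolute constants, the number of accesses to the feasible set required by each of the two smoothed stationarity criteria of [10].*

*Outline and contributions.* Section 2 defines the model and Section 3 constructs the hard sets. Sections 4 and 5 contain the two main results, and Section 6 concludes.

(A) *The projected residual.* Let $T=\sqrt nL_0(\Delta+L_0\eta)/(\eta\epsilon^2)$. If $n$ and $L_0/\epsilon$ are at least $C\log^2T$ and the stepsize is in the range used in [10], then $\Theta(T)$ calls are necessary and sufficient. Neither larger batches, exact derivatives, nor projections in a quasi-Newton metric improve the order of this count.

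(B) *The Moreau-smoothed problem.* Under the analogous conditions and $\sqrt nL_0\ge1$, the complexity is $\Theta(\Delta\eta^{-1}\epsilon^{-2})$. The factors of $n$ and $L_0$ in the projection count of VRSQN-ZO can thus be removed, together with three of the four powers of $\eta^{-1}$.

(C) *Smooth objectives.* As a by-product, the $\Omega(\epsilon^{-2})$ bound of [5] extends to randomized algorithms, arbitrary convex subproblems, dimension $\mathcal O(\log^2(1/\epsilon))$, and Hessians of bounded trace norm (Corollary 3.6).

**Notation.** Norms are Euclidean unless indicated. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$ and $\mathcal N_{\mathcal X}$ for its normal cone. The initial point is $0\in\mathcal X$. The constants $c,C,C_1,\dots$ and those hidden in $\mathcal O,\Omega,\Theta$ are absolute.

## 2. Stationarity, smoothing, and the oracle

Let $f_\eta(x)\triangleq\mathbb E[f(x+\eta u)]$, where $u$ is uniform on the unit ball. We use the following known facts.

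**Lemma 2.1 (Spherical smoothing; see [8] and [10, §§2–3]).** Let $f$ be $L_0$-Lipschitz on $\mathbb R^n$.

(i) The function $f_\eta$ is $L_0$-Lipschitz and $|f_\eta-f|\le L_0\eta$. Its gradient is $\nabla f_\eta(x)=\mathbb E[\nabla f(x+\eta u)]$, and this gradient is $(\sqrt nL_0/\eta)$-Lipschitz.

(ii) Suppose that $\tilde f(\cdot,\xi)$ is $\tilde L(\xi)$-Lipschitz with $\mathbb E[\tilde L(\boldsymbol\xi)^2]\le L_0^2$. For an independent $v$ uniform on the unit sphere, the estimator
$$\tfrac n{2\eta}\big(\tilde f(x+\eta v,\boldsymbol\xi)-\tilde f(x-\eta v,\boldsymbol\xi)\big)v$$
has mean $\nabla f_\eta(x)$ and second moment at most $16\sqrt{2\pi}\,nL_0^2$.

**Definition 2.2 (The two criteria of [10]).** The projected residual and the Moreau-smoothed objective are

$$G_{\eta,1/\gamma}(x)\triangleq\frac{x-\Pi_{\mathcal X}[x-\gamma\nabla f_\eta(x)]}{\gamma},\qquad h_\eta(x)\triangleq f_\eta(x)+\frac{\|x-\Pi_{\mathcal X}[x]\|^2}{2\eta}.$$

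VRG-ZO makes $\|G_{\eta,1/\gamma}\|$ small for a stepsize $\gamma<\eta/(\sqrt nL_0)$. VRSQN-ZO makes $\|\nabla h_\eta\|$ small, where $\nabla h_\eta(x)=\nabla f_\eta(x)+(x-\Pi_{\mathcal X}[x])/\eta$.

Our lower bounds allow a stronger oracle than projection.

**Definition 2.3 (Convex minimization oracle).** Let $\mathcal X$ be compact and convex. A *call* submits a convex function $\psi:\mathbb R^n\to\mathbb R$ and receives $\mathsf O(\psi,\mathcal X)$, the least-norm minimizer of $\psi$ over $\mathcal X$. An *algorithm* knows the objective, all parameters, and the distribution from which $\mathcal X$ is drawn. It chooses its calls and its output $\hat x\in\mathbb R^n$ from the earlier answers and an independent random seed.

Euclidean projection, projection in any positive definite metric, and linear minimization each take one call. Since the objective is known, function evaluations are free.

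For a fixed $\psi$, write $z'\prec z$ if $(\psi(z'),\|z'\|)$ is lexicographically smaller than $(\psi(z),\|z\|)$. Then $\mathsf O(\psi,\mathcal X)$ precedes every other point of $\mathcal X$, and convexity gives

$$z'\prec z\quad\Longrightarrow\quad z+\theta(z'-z)\prec z\quad\text{for all }\theta\in(0,1].\tag{2.1}$$

## 3. A hard family of feasible sets

We first define a chain function of about $2^{J+1}$ variables. We then encode it in a convex set of dimension $\mathcal O(J^2)$ and show that $\Omega(2^J)$ calls are needed to traverse it.

### 3.1. A recursive chain

Fix an integer $J\ge3$ and positive weights with

$$\sum_{r=1}^J\mu_r^{-1}\le\tfrac12.\tag{3.1}$$

Put $\kappa_r\triangleq2^r/\mu_r$, $H_0\triangleq0$, and

$$H_r\triangleq2H_{r-1}+2\kappa_r=2^{r+1}\sum_{j\le r}\mu_j^{-1}\le2^r.$$

Fix a nondecreasing $C^2$ function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $s_k(a)\triangleq s(5a-k)$ for $k=1,2,3$, so that $s_k$ rises from $0$ to $1$ on $[k/5,(k+1)/5]$. Let $\ell(a)\triangleq(1+a)/2$.

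With $N_r\triangleq2^{r+1}-2$, we define $V_r,S_r:[-1,1]^{N_r}\to\mathbb R$ recursively. Set $V_0=0$ and $S_0=1$. For $r\ge1$, write the argument as $t=(t',a,t'',b)$ with $t',t''\in[-1,1]^{N_{r-1}}$. Set $S_r(t)\triangleq s_3(b)$ and

$$\begin{aligned}V_r(t)\triangleq{}&(1-s_2(a))V_{r-1}(t')+s_2(a)H_{r-1}+s_3(a)V_{r-1}(t'')\\&+\kappa_r\ell(a)\big[1-(1-s_1(a))(1-S_{r-1}(t'))\big]+\kappa_r\ell(b)\,s_3(a)\,S_{r-1}(t'').\end{aligned}\tag{3.2}$$

An ascent method first completes the subproblem $t'$, which creates a slope in $a$. Raising $a$ switches $t'$ off and then switches $t''$ on. Completing $t''$ creates a slope in $b$, and raising $b$ signals completion to the next level. The two subproblems are never active together, so they will be able to share coordinates.

Write $V=V_J$ and $N=N_J$. In each copy of $V_r$ within the recursion, the positions of $a$ and $b$ have *level* $r$ and *type* $a$ and $b$, respectively. For either position $i$, its *block* $B(i)\subseteq\{1,\dots,N\}$ is the interval of $N_r$ positions occupied by that copy. A *class* consists of all indices with a given level and type. There are $2^{J-r+1}$ indices of level $r$. For $0\le m<N$, let

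$$E_m\triangleq\{i>m:\ m+1\in B(i)\}.$$

This set contains $m+1$ and $N$. Finally, for $0\le m\le N$, let $t^{[m]}$ be $t$ with every entry after the $m$th replaced by $-1$.

**Lemma 3.1 (Properties of the chain).** The following hold on $[-1,1]^N$, with an absolute constant $C_1$.

(i) $0\le V\le2^J$, and $V$ is nondecreasing in every entry.

(ii) Changing one entry of level $r$ changes $V$ by at most $2^r$.

(iii) If $|h_i|\le\delta_r$ for each index $i$ of level $r$, for all $r$, then
$$|\nabla V^\top h|\le C_1\sum_r2^r\delta_r,\qquad|h^\top\nabla^2V\,h|\le C_1\sum_r2^r\delta_r^2.$$

(iv) If $1\le m<N$ and $t_i\le1/5$ for all $i\in\{m\}\cup E_m$, then $V(t)=V(t^{[m]})$.

(v) If $t_N<4/5$, there is an index $i$, of some level $r$, such that $t_i\le4/5$, $\partial_iV(t)\ge\kappa_r/2$, and $\partial_jV(t)=0$ for every other $j$ in the class of $i$.

*Proof.* (i) Induction gives $0\le V_r\le H_r$. The sum of the first two terms of (3.2) is nondecreasing in $a$ because $V_{r-1}\le H_{r-1}$, and it is nondecreasing in $t'$ by induction. Each remaining term is a product of nonnegative nondecreasing functions.

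(ii) The copy of $V_r$ that owns the entry changes by at most $H_r\le2^r$. If $r<J$, the enclosing copy of $V_{r+1}$ changes by at most $H_r+\kappa_{r+1}=2^{r+1}\sum_{j\le r+1}\mu_j^{-1}\le2^r$. No signal $S_j$ with $j>r$ changes, so each higher level multiplies the change by a factor in $[0,1]$.

(iii) Write $V_r=(1-s_2(a))V_{r-1}(t')+s_3(a)V_{r-1}(t'')+R_r$. The two coefficients are nonnegative and sum to at most one. The remainder $R_r$ depends only on $a$, $b$, and the last entries of $t'$ and $t''$. Its first and second partial derivatives are $\mathcal O(2^r)$.

Let $\alpha_r$ and $\alpha_r'$ be the suprema of the absolute first and second directional derivatives of $V_r$, over all points and all directions obeying the given bounds. With $\alpha_0=\alpha_0'=\delta_0=0$, the product rule gives

$$\alpha_r\le\alpha_{r-1}+\mathcal O(2^r)(\delta_r+\delta_{r-1}),\qquad\alpha_r'\le\alpha_{r-1}'+\mathcal O(1)\,\delta_r\alpha_{r-1}+\mathcal O(2^r)(\delta_r+\delta_{r-1})^2.$$

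The first recursion yields $\alpha_r=\mathcal O(\sum_{j\le r}2^j\delta_j)$. The second then yields the Hessian bound, because

$$\sum_{j<r\le J}2^j\delta_j\delta_r\le\tfrac12\sum_{j<r\le J}2^{(j-r)/2}\big(2^j\delta_j^2+2^r\delta_r^2\big)=\mathcal O\Big(\sum_r2^r\delta_r^2\Big).$$

(iv) Since blocks are intervals, the hypothesis implies that $t_i\le1/5$ for all $i\ge m$ with $m\in B(i)$. The vector $t^{[m]}$ satisfies this weaker condition too. We show by induction on $r$ that it implies $V_r(t)=V_r(t^{[m]})$ for $1\le m\le N_r$.

- If $m$ is the position of $b$, no entry changes.
- If $m$ is the position of $a$, then $s_3(a)=0$, so $t''$ and $b$ have no effect.
- If $m$ lies in $t'$, then $a$ and the last entry of $t'$ are at most $1/5$. Thus $V_r(t)=V_{r-1}(t')$, and induction applies.
- If $m$ lies in $t''$, then $S_{r-1}(t'')=0$. Entries after $m$ act only through $V_{r-1}(t'')$, and induction applies.

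(v) We argue by induction for $V_r$, assuming $b<4/5$. There are four cases.

- Suppose that $2/5\le a\le4/5$, or that $a<2/5$ and $S_{r-1}(t')=1$. The bracket in (3.2) equals one. By the monotonicity shown in (i), $\partial_aV_r\ge\kappa_r/2$. Choose the position of $a$, which is alone in its class within this copy.
- Suppose that $a>4/5$ and $S_{r-1}(t'')=1$. Then $\partial_bV_r=\kappa_r/2$. Choose the position of $b$, which is also alone in its class.
- Suppose that $a<2/5$ and $S_{r-1}(t')<1$. Then $r\ge2$ and the last entry of $t'$ is below $4/5$. Choose the index supplied by induction for $t'$. For this $a$, the function $V_r$ does not depend on $t''$. It equals $V_{r-1}(t')$ plus a nondecreasing function of the last entry of $t'$. That entry is alone in its class within $t'$, so all three conclusions persist.
- Suppose that $a>4/5$ and $S_{r-1}(t'')<1$. Now $V_r=H_{r-1}+\kappa_r\ell(a)+V_{r-1}(t'')+\kappa_r\ell(b)S_{r-1}(t'')$. The preceding argument applies with $t'$ and $t''$ exchanged. ∎

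### 3.2. Construction of the feasible set

Fix $\epsilon,w>0$ and let $M\triangleq\max\{4C_1,3200\}$. For $1\le r\le J$, define

$$k_r\triangleq1400\,r,\qquad D_r\triangleq\frac{w\kappa_r}{100\,\epsilon},\qquad A_r\triangleq\frac{D_r}{\sqrt{k_r}},\qquad\rho_r\triangleq\frac{Mw2^r}{D_r^2}=\frac{10^4M\epsilon^2\mu_r^2}{2^rw}.\tag{3.3}$$

Note that $\rho_rD_r=100M\epsilon\mu_r$. Define $\beta$ and choose $\lambda$ so that

$$\beta\triangleq\sum_{r=1}^J2k_r\rho_r,\qquad\lambda\ge200M\epsilon\Big(\sum_{r=1}^J\mu_r^2\Big)^{1/2}.\tag{3.4}$$

Assign to each class of level $r$ its own group of $k_r$ coordinates. There are $d=1400J(J+1)$ coordinates in total. For $y\in\mathbb R^d$, let $y_{(i)}$ be the group belonging to the class of $i$, and let $y_{[r]}$ collect both groups of level $r$. Let $Y$ be the box in which each coordinate of level $r$ ranges over $[-A_r,A_r]$.

**Definition 3.2 (Admissible objective).** Let $n\ge d+1$ and write $x=(y,\tau,\zeta)\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-d-1}$. An *admissible objective* has the form

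$$F(x)=\lambda\tau-Q(y),\qquad Q(y)=\sum_{j=1}^dQ_j(y_j).$$

For each coordinate $j$ of level $r$, we require that $Q_j\in C^2(\mathbb R)$, that $Q_j(0)=Q_j'(0)=0$, that $0\le Q_j''\le\rho_r$ on $\mathbb R$, and that $Q_j''\ge3\rho_r/4$ on $[-A_r,A_r]$.

Fix such an $F$. Its gradient is $\beta$-Lipschitz. Independently for each index $i$ of level $r$, draw a uniform *key* $\sigma_i\in\{-1,1\}^{k_r}$, and set

$$t_i(y)\triangleq\frac{\sigma_i^\top y_{(i)}}{k_rA_r}.$$

Then $t(Y)\subseteq[-1,1]^N$, and $|t_i(h)|\le\|h_{[r]}\|/D_r$ for every $h\in\mathbb R^d$. For $0\le m\le N$, define

$$\varphi_m(y)\triangleq Q(y)-wV\big(t(y)^{[m]}\big),\qquad\mathcal X_m\triangleq\{(y,\tau,0):\ y\in Y,\ \varphi_m(y)\le\lambda\tau\le2Mw2^J\}.$$

The set $\mathcal X_m$ depends only on the first $m$ keys. The feasible set is $\mathcal X\triangleq\mathcal X_N$. For $z=(y,\tau,0)$ we write $t_i(z)=t_i(y)$, and for $z\in\mathcal X$ we let

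$$\Gamma(z)\triangleq\operatorname{dist}\big(-\nabla F(z),\mathcal N_{\mathcal X}(z)\big).$$

**Lemma 3.3 (Geometry of the feasible set).** The following hold for every choice of keys.

(i) The sets $\mathcal X_0\subseteq\dots\subseteq\mathcal X_N$ are compact and convex and contain $0$. Moreover, $F(0)=0$ and $F\ge-w2^J$ on $\mathcal X$.

(ii) On $Y$, we have $\|(\nabla Q)_{[r]}\|\le150M\epsilon\mu_r$, $\|\nabla Q\|\le\lambda$, and $\|\nabla\varphi_N\|\le\lambda$.

(iii) If $z\in\mathcal X$ and $t_N(z)<4/5$, then $\Gamma(z)>3\epsilon$.

*Proof.* (i) Let $\|h\|_*^2\triangleq\sum_r2^r\|h_{[r]}\|^2/D_r^2$. Apply Lemma 3.1(iii) with $\delta_r=\|h_{[r]}\|/D_r$. On $Y$, this gives

$$h^\top\nabla^2\varphi_m\,h\ge\big(\tfrac34M-C_1\big)w\|h\|_*^2\ge\tfrac12Mw\|h\|_*^2.\tag{3.5}$$

Hence $\mathcal X_m$ is convex, and it is clearly compact. The other claims follow from Lemma 3.1(i).

(ii) We have $\|(\nabla Q)_{[r]}\|\le\sqrt2\rho_rD_r\le150M\epsilon\mu_r$. By Lemma 3.1(iii), the level-$r$ part of the gradient of $wV(t(\cdot))$ has norm at most $C_1w2^r/D_r\le25M\epsilon\mu_r$. Now use (3.4).

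(iii) Write $z=(y,\tau,0)$. If $\lambda\tau>\varphi_N(y)$, then decreasing $\tau$ is feasible, so $\Gamma(z)\ge\lambda>3\epsilon$.

Otherwise, take the index $i$ and level $r$ given by Lemma 3.1(v). Let $h_{(i)}=A_r\sigma_i-y_{(i)}$, and let $h$ vanish on all other groups. Then $y+h\in Y$, $\|h\|\le2D_r$, and $t_i(h)=1-t_i(y)\ge1/5$. Also $t_j(h)=0$ for $j$ outside the class of $i$.

On $Y$ we have $\varphi_N\le Q\le\sum_j\rho_jD_j^2<2Mw2^J$, where the sum runs over the levels. The curve

$$\theta\mapsto\big(y+\theta h,\ \varphi_N(y+\theta h)/\lambda,\ 0\big),\qquad\theta\in[0,1],$$

therefore starts at $z$ and stays in $\mathcal X$. By (ii), its initial velocity $v$ satisfies $\|v\|\le\sqrt2\|h\|\le3D_r$. Along the curve, $F=-wV(t(y+\theta h))$. Lemma 3.1(v) thus gives $\nabla F(z)^\top v\le-w\kappa_r/10$. Every $\nu\in\mathcal N_{\mathcal X}(z)$ has $\nu^\top v\le0$, so

$$\|\nabla F(z)+\nu\|\ge\frac{w\kappa_r}{30D_r}=\frac{10\epsilon}3>3\epsilon.\qquad∎$$

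### 3.3. Oracle analysis

A call solves a global problem, so a single answer might conceivably traverse many links of the chain. The next lemma limits the effect of one new key, uniformly in $\psi$.

**Lemma 3.4 (Stability of an answer).** Let $1\le m\le N$ and let $\psi$ be convex. Then $z=\mathsf O(\psi,\mathcal X_{m-1})$ and $z'=\mathsf O(\psi,\mathcal X_m)$ satisfy $|t_m(z')-t_m(z)|<1/20$.

*Proof.* Suppose not. Write $z=(y,\tau,0)$ and $z'=(y',\tau',0)$, and let $r$ be the level of $m$. Then $\|y-y'\|_*^2\ge2^r/400$. By Lemma 3.1(ii), $\varphi_{m-1}(y')\le\varphi_m(y')+w2^r\le\lambda\tau'+w2^r$. Using (3.5) and $M\ge3200$,

$$\varphi_{m-1}\Big(\frac{y+y'}2\Big)\le\lambda\frac{\tau+\tau'}2+\frac{w2^r}2-\frac{Mw}{16}\|y-y'\|_*^2\le\lambda\frac{\tau+\tau'}2.$$

So the midpoint of $z$ and $z'$ lies in $\mathcal X_{m-1}$. Since $z\in\mathcal X_m$ and $z\ne z'$, we have $z'\prec z$. By (2.1) the midpoint precedes $z$, which contradicts the definition of $z$. ∎

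The keys of low level have bounded length, so an algorithm can guess some of them. We show that these guesses save only a constant fraction of the work.

**Proposition 3.5 (Lower bound on oracle calls).** For any algorithm, with probability at least $15/16$, each of the first $2^{J-1}$ answers $z$ satisfies $\Gamma(z)>3\epsilon$.

*Proof.* Condition on the seed, and append dummy calls so that the algorithm never stops. We simulate it in rounds, using a counter $m$ that starts at $0$. While $m<N$, a round proceeds as follows.

1. Let $\psi$ be the call that the algorithm makes after the answers declared so far. Compute $z=\mathsf O(\psi,\mathcal X_m)$ and $I=\{i\in E_m:t_i(z)>1/10\}$.
2. If $I\ne\emptyset$, the round is a *jump*, and the counter becomes $\max I$. Otherwise the round is *quiet*, and the counter becomes $m+1$.
3. In each maximal run of quiet rounds, every second round declares its point $z$ as the answer to $\psi$.

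*Declared answers are correct and nonstationary.* Consider a declaring round that starts with counter $m$. The preceding round was quiet, started with counter $m-1$, and used the same $\psi$. Since $m\in E_{m-1}$, Lemma 3.4 gives $t_m(z)<1/10+1/20<1/5$. The present round is quiet, so $t_i(z)\le1/10$ for all $i\in E_m$.

By continuity and Lemma 3.1(iv), the sets $\mathcal X$ and $\mathcal X_m$ coincide in a neighborhood of $z$. If a point of $\mathcal X$ preceded $z$, then (2.1) would give such a point in this neighborhood, and hence in $\mathcal X_m$. This is impossible, so $z=\mathsf O(\psi,\mathcal X)$. Since $N\in E_m$, Lemma 3.3(iii) gives $\Gamma(z)>3\epsilon$.

*Jumps cover little of the chain.* Fix an index $i$ of level $r$ and a value $m$ with $i\in E_m$. Consider a modified simulation in which $i$ is deleted from every set $E_{m'}$. While its counter is below $i$, this simulation never uses $\sigma_i$. Whether it visits $m$, and the point it computes there, are therefore determined by the other keys.

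If the original simulation visits $m<i$, then $i$ belonged to no earlier set $I$. The two simulations then agree up to and including the computation of $z$ in that round. For a fixed $y\in Y$, the quantity $t_i(y)$ is an average of $k_r$ independent centered variables in $[-1,1]$. Conditioning on the other keys and applying Hoeffding's inequality, we obtain

$$\mathbb P[\text{a round starts with counter }m\text{ and has }i\in I]\le e^{-k_r/200}=e^{-7r}.$$

The index $i$ belongs to $E_m$ for at most $N_r<2^{r+1}$ values of $m$, and a jump to $i$ increases the counter by at most $N_r$. Let $W$ be the total increase of the counter during jumps. Then

$$\mathbb E[W]\le\sum_{r=1}^J2^{J-r+1}\,4^{r+1}e^{-7r}\le8\cdot2^J\sum_{r\ge1}(2e^{-7})^r\le\frac{2^J}{64}.$$

By Markov's inequality, $W\le2^J/4$ with probability at least $15/16$.

*Counting the answers.* There are $N-W$ quiet rounds, and they form at most $W+1$ runs. Hence at least $(N-2W-1)/2$ answers are declared. When $W\le2^J/4$ and $J\ge3$, this number is at least $2^{J-1}$. ∎

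**Corollary 3.6 (Smooth objectives).** Let $L_1,\Delta,\epsilon>0$ with $T\triangleq L_1\Delta/\epsilon^2\ge C$. In dimension $\mathcal O(\log^2T)$, there are a concave quadratic $F$ with $-\operatorname{tr}\nabla^2F\le L_1$ and a random compact convex set $\mathcal X\ni0$ with $F(0)-\min_{\mathcal X}F\le\Delta$ for which the following holds. An algorithm making at most $cT$ calls finds $\hat x\in\mathcal X$ with $\Gamma(\hat x)\le\epsilon$ with probability at most $1/16$.

*Proof.* Take $\mu_r=6r^{3/2}$, which satisfies (3.1). Take $n=d+1$, $Q_j(a)=\rho_ra^2/2$, and equality in the condition on $\lambda$ in (3.4). By (3.3), $\beta=\mathcal O(\epsilon^2/w)$ uniformly in $J$. So we can choose $w=\Theta(\epsilon^2/L_1)$ with $-\operatorname{tr}\nabla^2F=\beta\le L_1$. Let $J$ be the largest integer with $w2^J\le\Delta$. Append the call $\Pi_{\mathcal X}[\hat x]$ and apply Proposition 3.5. ∎

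## 4. The projected residual

### 4.1. Preliminaries

We now realize an admissible objective as an exact spherical smoothing.

**Lemma 4.1 (Realization by smoothing).** For $n\ge d+1$ and $\eta>0$, there is a concave function $f^0:\mathbb R^n\to\mathbb R$ with Lipschitz constant at most $2\lambda+2\eta\beta/\sqrt n$ such that $F=(f^0)_\eta$ is admissible.

*Proof.* For a coordinate $j$ of level $r$, let $q_j$ be the Huber function with $q_j(0)=q_j'(0)=0$ whose second derivative is $\rho_r$ for $|a|<A_r+2\eta/\sqrt n$ and zero for larger $|a|$. Define

$$f^0(x)\triangleq\lambda\tau-\sum_{j=1}^d\big(q_j(y_j)-\mathbb E[q_j(\eta u_j)]\big).$$

Its smoothing is $\lambda\tau-\sum_jQ_j(y_j)$, where $Q_j(a)=\mathbb E[q_j(a+\eta u_j)-q_j(\eta u_j)]$. We have $Q_j(0)=0$, and $Q_j'(0)=0$ by symmetry. The second derivative

$$Q_j''(a)=\rho_r\,\mathbb P\big[\,|a+\eta u_j|<A_r+2\eta/\sqrt n\,\big]$$

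is continuous and lies in $[0,\rho_r]$. Since $\mathbb E[u_j^2]\le1/n$, Chebyshev's inequality gives $Q_j''\ge3\rho_r/4$ on $[-A_r,A_r]$. Finally,

$$\|\nabla f^0\|\le\lambda+\Big(\sum_r2\rho_r^2D_r^2\Big)^{1/2}+\frac{2\eta}{\sqrt n}\Big(\sum_r2k_r\rho_r^2\Big)^{1/2}\le2\lambda+\frac{2\eta\beta}{\sqrt n}.\qquad∎$$

### 4.2. Complexity analysis

**Theorem 4.2 (Complexity of the projected residual).** There are absolute constants $c,C>0$ such that the following hold. Let $L_0,\eta>0$, $\Delta\ge0$, $0<\epsilon\le L_0/2$, and $0<\gamma\le\eta/(\sqrt nL_0)$. Define

$$T\triangleq\frac{\sqrt n\,L_0(\Delta+L_0\eta)}{\eta\epsilon^2}.$$

**(i) [Lower bound]** Suppose that

$$\min\{n,\ L_0/\epsilon\}\ge C\log^2T.\tag{4.1}$$

There are an $L_0$-Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a random compact convex set $\mathcal X\ni0$, every realization of which satisfies

$$f(0)-\min_{\mathcal X}f\le\Delta,\qquad\operatorname{diam}\mathcal X\le C(\Delta/L_0+\eta)\log^2T,$$

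such that every algorithm making at most $cT$ calls has

$$\mathbb P\big[\,\|G_{\eta,1/\gamma}(\hat x)\|>\epsilon\,\big]\ge\tfrac{15}{16}.$$

**(ii) [Upper bound]** For every known $L_0$-Lipschitz $f$ and every closed convex $\mathcal X\ni0$ with $f(0)-\inf_{\mathcal X}f\le\Delta$, at most $16T+1$ Euclidean projections suffice to find $\hat x\in\mathcal X$ with $\|G_{\eta,1/\gamma}(\hat x)\|\le\epsilon$.

*Proof.* (i) Put $\Delta'=\Delta+L_0\eta$. Since $T\ge(L_0/\epsilon)^2\ge4$, condition (4.1) forces $T$ to be large when $C$ is large.

*Parameters.* Let $w=C_2\eta\epsilon^2/(\sqrt nL_0)=C_2\Delta'/T$, where $C_2\ge1$ is fixed below. Let $J$ be the largest integer with $w2^J\le\Delta'/8$, so that $T/(16C_2)<2^J\le T$. Set

$$\lambda=\frac{L_0}{32},\qquad\bar\mu=\frac{\lambda}{200M\epsilon\sqrt J},\qquad\mu_r=\min\Big\{\frac{200\cdot2^{r/2}}{r^2},\ \bar\mu\Big\}.$$

The condition on $\lambda$ in (3.4) holds because $\mu_r\le\bar\mu$. By (3.3), $\rho_r=\mathcal O(\epsilon^2r^{-4}/w)$, and hence $\beta=\mathcal O(\epsilon^2/w)$ uniformly in $J$. We fix $C_2$ so that

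$$\beta\le\frac{\sqrt nL_0}{32\,\eta}.\tag{4.2}$$

For large enough $C$, condition (4.1) gives $J\ge3$, $n\ge d+1$, $2^n\ge L_0/\epsilon$, and $J/\bar\mu\le1/4$. Since $\sum_{r\ge1}r^22^{-r/2}<50$, condition (3.1) holds as well.

*The objective.* Take $f^0$ and $F$ from Lemma 4.1, and build $\mathcal X$ from $F$. By (4.2), $f^0$ is $(L_0/8)$-Lipschitz. Define the $L_0$-Lipschitz function

$$f(x)\triangleq f^0(x)-\tfrac{L_0}2\max\{\tfrac\eta2-\|x\|,\ 0\}.$$

It does not depend on the keys. The added term is supported on a ball of radius $\eta/2$, which contains $x+\eta u$ with probability at most $2^{-n}$. Lemma 2.1(i) therefore gives

$$\|\nabla f_\eta(x)-\nabla F(x)\|\le L_02^{-n}\le\epsilon\qquad\text{for all }x.\tag{4.3}$$

*The gap.* If $\|x\|\le\eta/2$, then $f(x)-f(0)\ge(L_0/2-L_0/8)\|x\|\ge0$. If $x\in\mathcal X$ and $\|x\|>\eta/2$, then Jensen's inequality and Lemma 3.3(i) give $f(x)=f^0(x)\ge F(x)\ge-\Delta'/8$. Also,

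$$f(0)\le F(0)+\tfrac{L_0\eta}8-\tfrac{L_0\eta}4=-\tfrac{L_0\eta}8.$$

Thus $f(0)-\min_{\mathcal X}f\le\Delta/8$.

*The diameter.* On $\mathcal X$ we have $-w2^J\le\lambda\tau\le2Mw2^J$, so $\tau$ ranges over an interval of length $\mathcal O(\Delta'/L_0)$. By (3.3), $D_r=\mathcal O(w2^{r/2}r^2/\epsilon+w2^r\sqrt J/L_0)$. Using $\epsilon\sqrt T\ge L_0$, we get

$$\operatorname{diam}Y=\mathcal O\Big(\sum_rD_r\Big)=\mathcal O\Big(\frac{\Delta'J^2}{\epsilon\sqrt T}+\frac{\Delta'\sqrt J}{L_0}\Big)=\mathcal O\Big(\frac{\Delta'J^2}{L_0}\Big).$$

*The reduction.* Append to the algorithm the call $z=\Pi_{\mathcal X}[\hat x-\gamma\nabla f_\eta(\hat x)]$. Suppose that $\|G_{\eta,1/\gamma}(\hat x)\|\le\epsilon$. Then $\|\hat x-z\|\le\gamma\epsilon$, and the vector $\nu=G_{\eta,1/\gamma}(\hat x)-\nabla f_\eta(\hat x)$ belongs to $\mathcal N_{\mathcal X}(z)$. By (4.2) and (4.3),

$$\Gamma(z)\le\|\nabla F(z)+\nu\|\le\epsilon+\beta\gamma\epsilon+\epsilon\le3\epsilon.$$

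With $c=1/(64C_2)$ and $T$ large, the total number of calls is at most $cT+1\le2^{J-1}$. By Proposition 3.5, this event has probability at most $1/16$.

(ii) This is the standard projected gradient argument. Run projected gradient descent on $f_\eta$ from $0$ with stepsize $\gamma_0=\eta/(\sqrt nL_0)$. A step whose residual has norm $g$ decreases $f_\eta$ by at least $\gamma_0g^2/2$. The total decrease is at most $\Delta+2L_0\eta$, so a step with $g\le\epsilon/2$ occurs within $16T+1$ projections. Its endpoint $\hat x$ satisfies $\operatorname{dist}(-\nabla f_\eta(\hat x),\mathcal N_{\mathcal X}(\hat x))\le2g\le\epsilon$. By nonexpansiveness of the projection, this distance bounds $\|G_{\eta,1/\gamma}(\hat x)\|$ for every $\gamma>0$. ∎

**Remark 4.3 (Consequences for VRG-ZO).**

(i) The hard instance is noiseless and satisfies the assumptions of [10]. Applying the theorem with $2\epsilon$ gives a lower bound of the same order for their guarantee $\mathbb E\|G_{\eta,1/\gamma}(\hat x)\|\le\epsilon$. Their constant-stepsize projection bound, which uses only sampled function values, is therefore optimal under (4.1).

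(ii) The case $\Delta=0$ shows that the term $\sqrt nL_0^2\epsilon^{-2}$ in that bound is necessary. This many calls can be required even when the initial point is a global minimizer of (1.1).

(iii) The diameter is optimal up to the factor $\log^2T$. On a set of diameter $R$, the gap of $f_\eta$ is at most $L_0R$. The proof of part (ii) then shows that a lower bound of order $T$ requires $R=\Omega(\Delta/L_0+\eta)$.

(iv) The Goldstein residual can be polynomially cheaper. For example, let $\Delta=L_0\eta$ and $n=\lceil(L_0/\epsilon)^4\rceil$, with $L_0/\epsilon$ large. Then $\tilde{\mathcal O}((L_0/\epsilon)^3)$ projections suffice for the Goldstein residual of radius $\eta$ [1, Remark 6.3], while the smoothed residual requires $\Omega((L_0/\epsilon)^4)$.

## 5. The Moreau-smoothed problem

Each iteration of VRSQN-ZO uses a projection to estimate $\nabla h_\eta$. We show that most of these projections can be avoided. As in [10, §4], the gap is now measured for $h_\eta$: we assume $h_\eta(0)-\inf h_\eta\le\Delta$. Let $L_\eta\triangleq(\sqrt nL_0+1)/\eta$.

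### 5.1. Algorithm description

The scheme is an inexact alternating minimization of

$$U(x,z)\triangleq f_\eta(x)+\frac{\|x-z\|^2}{2\eta},\qquad x\in\mathbb R^n,\ z\in\mathcal X.$$

A related splitting was used in [13] to save projections for convex problems.

Fix a failure probability $p\in(0,1/2]$ and let $K\triangleq\lceil48L_\eta\Delta/\epsilon^2\rceil+1$. We estimate $\nabla f_\eta(x)$ by the median-of-means device of [11]. Form $\lceil8\log(K/p)\rceil$ independent averages, each of $\lceil10^5nL_0^2/\epsilon^2\rceil$ estimators from Lemma 2.1(ii). Select an average that lies within $\epsilon/12$ of more than half of the averages. If there is none, select any of them.

> **Algorithm 1: Zeroth-order descent with delayed projections.**
> Set $x=z=0$. Repeat at most $K$ times:
> 1. Compute a fresh estimate $\hat g$ of $\nabla f_\eta(x)$ and set $v=\hat g+(x-z)/\eta$.
> 2. If $\|v\|>\epsilon/2$, replace $x$ by $x-v/L_\eta$.
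> 3. Otherwise compute $z'=\Pi_{\mathcal X}[x]$. If $\|z'-z\|\le\eta\epsilon/4$, return $x$. If not, replace $z$ by $z'$.

### 5.2. Complexity analysis

**Proposition 5.1 (Guarantee for Algorithm 1).** Assume the conditions of Lemma 2.1(ii). With probability at least $1-p$, Algorithm 1 returns $x$ with $\|\nabla h_\eta(x)\|\le\epsilon$ after at most $32\Delta/(\eta\epsilon^2)+1$ projections. It uses $\mathcal O\big(K(1+nL_0^2\epsilon^{-2})\log(K/p)\big)$ sampled function values.

*Proof.* By Lemma 2.1(ii) and Chebyshev's inequality, each average is within $\epsilon/24$ of $\nabla f_\eta(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-p/K$. In that case the selected average has error at most $\epsilon/8$. By a union bound, we may assume that this holds in every iteration.

The function $U(\cdot,z)$ has an $L_\eta$-Lipschitz gradient. In step 2 we have $\nabla_xU^\top v\ge\frac34\|v\|^2$, so $U$ decreases by at least $\|v\|^2/(4L_\eta)\ge\epsilon^2/(16L_\eta)$. In step 3 we have $\|x-z\|^2\ge\|x-z'\|^2+\|z-z'\|^2$, so replacing $z$ decreases $U$ by at least $\eta\epsilon^2/32$.

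Since $U(x,z)\ge h_\eta(x)$ and $U(0,0)=h_\eta(0)$, the total decrease is at most $\Delta$. There are therefore at most $16L_\eta\Delta/\epsilon^2$ updates of $x$ and at most $32\Delta/(\eta\epsilon^2)$ updates of $z$. Hence the algorithm returns within $K$ iterations. At that point, $\|\nabla h_\eta(x)\|\le\epsilon/8+\epsilon/2+\epsilon/4<\epsilon$. ∎

**Theorem 5.2 (Complexity of the Moreau-smoothed problem).** There are absolute constants $c,C>0$ such that the following holds. Let $L_0,\eta,\Delta,\epsilon>0$ and $T'\triangleq\Delta/(\eta\epsilon^2)$. Suppose that

$$\sqrt nL_0\ge1,\qquad T'\ge C,\qquad\min\{n,\ L_0/\epsilon\}\ge C\log^2T'.\tag{5.1}$$

There are an $L_0$-Lipschitz function $f$ and a random compact convex set $\mathcal X\ni0$, always satisfying $h_\eta(0)-\inf h_\eta\le\Delta$, such that every algorithm making at most $cT'$ calls has

$$\mathbb P\big[\,\|\nabla h_\eta(\hat x)\|>\epsilon\,\big]\ge\tfrac{15}{16}.$$

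By Proposition 5.1, the projection complexity under (5.1) is therefore $\Theta(\Delta\eta^{-1}\epsilon^{-2})$.

*Proof.* *Parameters.* Take $\mu_r=6r^{3/2}$, $\lambda=1200M\epsilon J^2$, and $w=C_3\eta\epsilon^2$. Then (3.1) and (3.4) hold, and $\rho_r=\mathcal O(r^32^{-r})/(C_3\eta)$. We can therefore fix $C_3\ge1$, independently of $J$, so that

$$\eta\beta\le\tfrac14,\qquad\eta\sum_r150M\mu_r\rho_r\le\tfrac14.\tag{5.2}$$

Let $J$ be the largest positive integer with $w2^J+2\eta\lambda^2\le\Delta$. This condition reads $C_32^J+2(1200M)^2J^4\le T'$, so $2^J=\Theta(T')$. For large $C$, condition (5.1) gives $J\ge3$, $n\ge d+1$, and $\lambda\le L_0/4$.

Take $f=f^0$ from Lemma 4.1, so that $f_\eta=F$. Its Lipschitz constant is at most $L_0/2+1/(2\sqrt n)\le L_0$.

*The gap.* For $x\in\mathbb R^n$, let $z=\Pi_{\mathcal X}[x]$ and $\delta=\|x-z\|$. Lemma 3.3 gives $F(z)\ge-w2^J$ and $\|\nabla F(z)\|\le\sqrt2\lambda$. Hence

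$$h_\eta(x)\ge-w2^J-\sqrt2\lambda\delta-\frac{\beta\delta^2}2+\frac{\delta^2}{2\eta}\ge-w2^J-2\eta\lambda^2\ge-\Delta.$$

Since $h_\eta(0)=0$, the gap is at most $\Delta$.

*The reduction.* Append the call $z=\Pi_{\mathcal X}[\hat x]$ and suppose that $\|\nabla h_\eta(\hat x)\|\le\epsilon$. Let $\nu=(\hat x-z)/\eta\in\mathcal N_{\mathcal X}(z)$ and $R=\|\nabla F(z)+\nu\|$. Let $P$ be the diagonal matrix with entry $\rho_r$ on coordinates of level $r$ and zero on $\tau$ and $\zeta$.

Separability of $F$ gives $\|\nabla F(\hat x)-\nabla F(z)\|\le\eta\|P\nu\|$. By Lemma 3.3(ii) and (5.2),

$$R\le\epsilon+\eta\|P\nu\|\le\epsilon+\eta\|P\nabla F(z)\|+\eta\beta R\le\epsilon+\frac\epsilon4+\frac R4.$$

Thus $\Gamma(z)\le R\le5\epsilon/3$. For small enough $c$, we have $cT'+1\le2^{J-1}$, and Proposition 3.5 completes the proof. ∎

**Remark 5.3 (Comparison with VRSQN-ZO).** Under (5.1), Algorithm 1 uses $\tilde{\mathcal O}(n^{3/2}L_0^3\Delta\eta^{-1}\epsilon^{-4})$ function values. For comparison, the bound reported for VRSQN-ZO in [10] is $\mathcal O(n^5L_0^9\eta^{-5}\epsilon^{-5})$ for a constant gap, with a guarantee in expectation. As with VRSQN-ZO, the returned point need not be feasible.

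## 6. Concluding remarks

The two projection bounds of [10] have different status. Under (4.1), and for the stepsizes used there, the bound for the projected residual is optimal in $n$, $L_0$, $\eta$, and $\epsilon$ simultaneously. It remains optimal when the objective is known and each call solves an arbitrary convex problem over the feasible set. Under (5.1), the bound for the Moreau-smoothed problem can be reduced to order $\Delta\eta^{-1}\epsilon^{-2}$ and no further.

These results count accesses to a feasible set given by an oracle. They do not establish optimality of the number of function values. They also leave open the regimes in which $n$ or $L_0/\epsilon$ is smaller than the squared logarithm of the bound.
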